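# Ranked Deliberation on Social Networks: An Exact Threshold for Reversing the Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that voters on a social network receive independent noisy rankings of a set of alternatives, and then repeatedly apply a voting rule to the rankings of their neighbors. We determine when the ground truth survives. Let $p_j$ be the probability that a noisy ranking has the correct set of top $j$ alternatives. If every $p_j$ exceeds $1/2$, the standard Condorcet methods recover the ground truth on all large networks, after any fixed number of rounds, provided that well-connected voters spread their attention. If some $p_j$ is below $1/2$, no voting rule can recover it. If every $p_j$ is below $1/2$, there are networks on which *all* voters adopt the exact *reverse* of the ground truth within a constant number of rounds, with probability exponentially close to 1. This happens although the noise favors the truth on every pair of alternatives, and whichever anonymous, neutral, pairwise-majority consistent rules the voters use. For Mallows' model with three alternatives, the threshold is $\varphi=(\sqrt5-1)/2$.

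## 1 Introduction

Condorcet's jury theorem says that a majority of independent, minimally competent voters is very likely to be right. His paradox says that, with three alternatives, majorities may cycle. The paradox does not harm the jury theorem in a single large election, because each pairwise majority is correct with high probability. But people who deliberate on a social network hold many small elections before the large one, and small elections do produce cycles.

Procaccia et al. [2015] initiated the study of ranked voting rules that are *accurate in the limit* on an unknown network, meaning that they return the ground truth with probability tending to 1 as the electorate grows. Their voters average numerical estimates once, and the pairwise-majority consistent (PM-c) rules turn out to be accurate on every network. They leave open what happens when voters update repeatedly, and what happens when voters exchange only rankings and combine them by local voting rules. For the latter setting they suggest that PM-c rules may again be robust. We take up the two questions together:

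> *When voters repeatedly aggregate each other's rankings, for which noise models can the ground truth be recovered on every network?*

**Our Model and Results.** Each edge carries an independent noisy ranking, which orders every pair of alternatives correctly with probability greater than $1/2$. In the first round, each voter applies a local voting rule to the rankings on her edges, using weights of her choice. In later rounds she applies it to her neighbors' rankings.

The answer is governed by the probabilities $p_j$ that a noisy ranking has the right set of top $j$ alternatives.

- If $p_j>1/2$ and the local rules are standard Condorcet methods, then the true top $j$ set keeps a majority on all large networks, under a mild condition on the weights (Section 5).
- Nothing else is safe. Cut the true ranking at the positions with $p_j\ge 1/2$ and reverse every piece. Our main result gives networks on which the whole electorate adopts this ranking forever, with probability $1-e^{-\Omega(n)}$. The same networks work for all anonymous and neutral PM-c local rules (Section 6).
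- Reversal also occurs without weights. If the noise is high enough, the Kemeny rule leads 99% of the voters to the reverse of the truth on certain undirected, unweighted networks of bounded degree (Section 7).

The first two results give an exact threshold, apart from the boundary case in which the smallest $p_j$ equals $1/2$.

## 2 Related Work

The closest work is that of Procaccia et al. [2015], who extend the independent conversations model of Conitzer [2013] from two alternatives to many. PM-c rules and accuracy in the limit come from Caragiannis et al. [2013].

Repeated majority voting over two alternatives is studied by Berger [2001], Mossel et al. [2014], and Tamuz and Tessler [2015]. It can fail to aggregate information, but only through bad luck. The process is monotone, so by an inequality going back to Moore and Shannon [1956], every voter is always at least as likely to be right as a single signal. Mossel et al. also have positive results for more alternatives, on expanders or when the process as a whole is monotone and sufficiently symmetric. Haddadan and Gao [2026] study sequential Bayesian learning of a ranking, where herding fixes a pair incorrectly with constant probability below $1/2$. The failure that we exhibit has probability tending to 1, and it occurs on *typical* signals.

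Brill et al. [2016] and Bredereck et al. [2022] study the diffusion of rankings in networks, without a ground truth. Chistikov et al. [2020] simulate Boolean circuits in directed majority networks, starting from a prescribed initial state. Our circuits must work from a random one.

Our main proof uses the interpolation argument of Baker and Pixley [1975] from universal algebra. It rests on a classification of relations between rankings (Lemmas 4 and 5), whose conclusion resembles the known classification for the dual discriminator operation [Fried and Pixley, 1979].

## 3 Preliminaries

There is a fixed set $A$ of $m\ge3$ alternatives, and $\mathcal L(A)$ is the set of its rankings. We write $[k]=\{1,\dots,k\}$, and $\mathrm{top}_j(\sigma)$ for the set of the first $j$ alternatives of $\sigma$. A voting rule maps each profile of rankings to a possibly random ranking. If the strict pairwise majorities of a profile form a ranking, we call it the *majority order*. We use three properties of rules.

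- *PM-c rules* return the majority order whenever it exists.
- *Symmetric rules* are anonymous and neutral. The output distribution ignores the order of the votes and commutes with renaming the alternatives.
- *Cut-consistent rules* return a ranking with top $j$ set $S$ whenever a strict majority of the votes have top $j$ set $S$. This is a weakening of the extended Condorcet criterion [Truchon, 1998].

The Kemeny rule, the Slater rule, ranked pairs, Copeland's method and Schulze's method, with ties broken symmetrically at random, have all three properties. For cut-consistency, note that every member of $S$ beats every non-member. A ranking with a non-member directly above a member is therefore not Kemeny or Slater optimal. Members have higher Copeland scores than non-members. Finally, no path of majority victories enters $S$ from outside, which settles ranked pairs and Schulze's method.

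We also need some geometry. Let $\sigma s_j$ be $\sigma$ with positions $j$ and $j+1$ swapped. We call $\sigma$ and $\sigma s_j$ *adjacent*. The resulting connected graph is the *permutohedron*, and its distance counts the pairs on which two rankings disagree. A ranking is *between* $\sigma$ and $\sigma'$ if it agrees with them on every pair on which they agree. Equivalently, it lies on a shortest path from $\sigma$ to $\sigma'$.

For $J\subseteq[m-1]$, the *face*
$$F(\sigma,J)=\{\rho:\ \mathrm{top}_j(\rho)=\mathrm{top}_j(\sigma)\text{ for all }j\notin J\}$$
consists of the rankings reachable from $\sigma$ by swaps $s_j$ with $j\in J$. A *facet* is a face with $|J|=m-2$, that is, one that prescribes a single top set. The following facts are immediate from the definition.

- **(F1)** A face $F$ containing $\rho$ equals $F(\rho,\{j:\rho s_j\in F\})$.
- **(F2)** A nonempty intersection of faces is a face.
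- **(F3)** A face that omits $\rho$ lies in a facet that omits $\rho$.

## 4 Our Model

The $n$ voters are the vertices of an undirected graph $G=(V,E)$ without isolated vertices, and $d_v$ is the degree of $v$. The model consists of the following parts.

- *Ground truth.* There is a true ranking $\sigma^*$. We write $D_j$ for the facet $\{\rho:\mathrm{top}_j(\rho)=\mathrm{top}_j(\sigma^*)\}$.
- *Conversations.* Each edge $e$ carries an independent ranking $X_e$ drawn from a noise model $\nu$. The distribution for any other ground truth is obtained by renaming alternatives. We assume that $\nu$ has full support and that $\Pr[a\succ_{X_e}b]>1/2$ whenever $a\succ_{\sigma^*}b$. We put $p_j=\nu(D_j)$.
- *Deliberation.* Voter $v$ has a local voting rule, and nonnegative integer weights $w_v(e)$ on her edges. Their sum is odd, so that no pairwise contest is tied. Her ranking $\sigma_v^1$ is the output of her rule on the profile with $w_v(e)$ copies of each $X_e$. Her ranking $\sigma_v^{t+1}$ is its output on the profile with $w_v(uv)$ copies of $\sigma_u^t$ for each neighbor $u$. Every application of a rule uses fresh randomness.
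- *Final vote.* After $T$ rounds, a voting rule that does not know the network is applied to $(\sigma_v^T)_{v\in V}$.

One example of a noise model is that of Mallows [1957], in which $\nu(\sigma)$ is proportional to $\varphi^{\mathrm{dist}(\sigma,\sigma^*)}$ for some $\varphi\in(0,1)$. Another ranks the alternatives by independent Gaussian estimates of distinct true qualities, with equal or unequal variances.

The weights need some restriction, since otherwise everybody could copy one voter who listens to one edge. We call a sequence of weighted networks *diffuse* if, for some function $\omega$ with $\omega(d)\to0$ as $d\to\infty$, no voter $v$ puts more than a fraction $\omega(d_v)$ of her weight on one edge. This is weaker than the condition of Procaccia et al. [2015], under which the squared normalized weights sum to $O(1/\ln d_v)$. The networks in our negative results satisfy their condition as well.

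Given a class of local rules, a final rule is *accurate in the limit* if it returns the ground truth with probability tending to 1 for every ground truth, every fixed $T$, and every diffuse sequence of networks with $n\to\infty$ and local rules from the class.

## 5 Low Noise

We begin with two-valued opinions. Let $(B_e)_{e\in E}$ be independent bits with mean $p>1/2$. Let $Z_v^1$ be the weighted majority of the bits on the edges of $v$, and let $Z_v^{t+1}$ be the weighted majority of the bits $Z_u^t$ of her neighbors.

**Lemma 1.** *We have $\Pr[Z_v^t=1]\ge p$ for all $v$ and $t$. For fixed $T$ and any diffuse sequence of networks, $\Pr[\sum_vZ_v^T>n/2]\to1$ as $n\to\infty$.*

The first statement is known [Moore and Shannon, 1956; Mossel et al., 2014]. The idea behind the second is that voters of high degree are almost always right, so they transmit almost no correlation.

*Proof.* Let $f(p)=\Pr[Z_v^t=1]$. The bit $Z_v^t$ is a monotone function of the $B_e$ that flips when they all flip, so $f(1/2)=1/2$. Russo's formula and the Efron–Stein inequality give $p(1-p)f'(p)\ge f(p)(1-f(p))$. Hence $\ln\frac{f}{1-f}-\ln\frac p{1-p}$ is nondecreasing, and $f(p)\ge p$.

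Call a family of bits $(\tilde Z_v)$ *$(t,d)$-local* if $\tilde Z_v$ is a function of the bits on the edges of those voters who are reachable from $v$ by a path with fewer than $t$ edges, all of whose vertices have degree at most $d$. In particular, $\tilde Z_v$ is constant if $d_v>d$. We prove two statements by induction, with constants depending only on $t,\epsilon,p,\omega$.

- $(a_t)$ For every $\epsilon>0$ there are $d$ and a $(t,d)$-local family with $\Pr[\tilde Z_v\ne Z_v^t]\le\epsilon$ for all $v$.
- $(b_t)$ For every $\epsilon>0$ there is $\eta>0$ such that $\Pr[\sum_v\lambda_vZ_v^t\le1/2]\le\epsilon$ for all probability vectors $\lambda$ with entries at most $\eta$.

For $(a_1)$, Chebyshev's inequality and diffuseness show that $Z^1_v=1$ with probability at least $1-\epsilon$ whenever $d_v$ exceeds some constant $d$. Put $\tilde Z_v=1$ for these voters and $\tilde Z_v=Z_v^1$ for the others.

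Next assume $(a_t)$. Let $\gamma=p-1/2$, and take a $(t,d)$-local family with error $\epsilon'\le\gamma/3$. Each $\tilde Z_v$ shares an input bit with at most $(d+1)^{2t}$ members of the family. So $\sum_v\lambda_v\tilde Z_v$ has variance at most $(d+1)^{2t}\eta$, and its mean is at least $1/2+2\gamma/3$. By the inequalities of Markov and Chebyshev,
$$\begin{aligned}\Pr\Big[\sum_v\lambda_vZ_v^t\le\tfrac12\Big]&\le\Pr\Big[\sum_v\lambda_v|Z_v^t-\tilde Z_v|\ge\tfrac\gamma3\Big]+\Pr\Big[\sum_v\lambda_v\tilde Z_v\le\tfrac12+\tfrac\gamma3\Big]\\&\le\frac{3\epsilon'}\gamma+\frac{9(d+1)^{2t}\eta}{\gamma^2}.\end{aligned}$$
Choosing $\epsilon'$ and then $\eta$ small proves $(b_t)$.

For $(a_{t+1})$, use $(b_t)$ and diffuseness to find $d_0$ such that $\Pr[Z_v^{t+1}=0]\le\epsilon$ whenever $d_v>d_0$. Approximate these bits by 1. For every other voter, take the weighted majority of her neighbors' bits in a $(t,d)$-local family with error $\epsilon/d_0$. The resulting family is $(t+1,\max(d,d_0))$-local and has error at most $\epsilon$.

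The lemma follows from $(b_T)$ with $\lambda_v=1/n$. ■

**Theorem 1.** *Suppose that the local rules are cut-consistent and $p_j>1/2$. For every fixed $T$ and every diffuse sequence of networks, a strict majority of the rankings $\sigma_v^T$ lie in $D_j$ with probability tending to 1. If $p_j>1/2$ for all $j\in[m-1]$, then every PM-c final rule is accurate in the limit.*

*Proof.* Let $B_e$ indicate that $X_e\in D_j$. By cut-consistency and induction on $t$, $Z_v^t=1$ implies $\sigma_v^t\in D_j$. Lemma 1 gives the first claim. Every pair of alternatives is ordered correctly by all members of some $D_j$. So if every $D_j$ has a majority, then the majority order is $\sigma^*$. ■

## 6 High Noise

For $J\subseteq[m-1]$, let $\tau_J$ be obtained by cutting $\sigma^*$ after every position $j\notin J$ and reversing each of the resulting blocks. Thus $\tau_\emptyset=\sigma^*$, and $\tau_{[m-1]}$ is the reverse of $\sigma^*$. We will build networks that compute $\tau_I$ for $I=\{j:p_j<1/2\}$.

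**Gates.** We use two operations on $\mathcal L(A)\cup\{\bot\}$, where $\bot$ means "undefined".

The value of $\mathrm{Maj}(u_1,u_2,u_3)$ is $\sigma$ if two of the arguments equal the ranking $\sigma$, or if all three are rankings with majority order $\sigma$. Otherwise it is $\bot$.

The value of $\mathrm{Cyc}(u_1,u_2,u_3,u_4)$ is $\bot$ unless all four arguments are rankings and one of two mutually exclusive cases holds.

1. The rankings $u_2,u_3$ are equal or adjacent. Put $g=\mathrm{Maj}(u_1,u_2,u_3)$. The value is the majority order of $(g,g,u_2,u_4,u_4)$.
2. The four rankings coincide outside three consecutive positions, in which they read $abc$, $bca$, $cab$, $bac$ respectively, for some alternatives $a,b,c$. The value is $u_4$.

If a majority of an odd number of votes lie in a set of two equal or adjacent rankings, then the majority order exists and lies in that set. So in case 1, both $g$ and the value belong to $\{u_2,u_3\}$.

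A *formula* is an expression built from variables and these two gates. A *circuit* of depth $h$ is a set of voters arranged in layers $0,\dots,h$. Layer 0 consists of the input voters, layer $h$ is a single output voter, and each voter in a layer $\ell\ge1$ puts all her weight on layer $\ell-1$.

**Lemma 2.** *For every formula $\Phi$ and $\delta>0$ there is a circuit, of some depth $h$, with the following property for all symmetric PM-c local rules. If the input voters hold $x$ in round $s$ and $\Phi(x)\neq\bot$, then the output voter holds $\Phi(x)$ in round $s+h$ with probability at least $1-\delta$.*

*Proof.* A single voter who listens to three others implements Maj. If two arguments are equal, it does not matter what the third voter holds.

For Cyc, let two voters each listen to $(u_1,u_2,u_3)$, obtaining $g$ and $g'$. Let a third voter listen to $(g,g',u_2,u_4,u_4)$. In case 1 she is always right.

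In case 2, the profile $(u_1,u_2,u_3)$ is unchanged, as a multiset, by the renaming $a\to b\to c\to a$. By symmetry, the events $b\succ_g a$, $c\succ_g b$ and $a\succ_g c$ are equally likely. At least one of them holds because $g$ is a ranking, so $\Pr[a\succ_gc]\ge1/3$. The same is true, independently, of $g'$. The votes $u_2,u_4,u_4$ agree on every pair except $\{a,c\}$, so the third voter obtains $u_4$ as soon as $g$ or $g'$ puts $a$ above $c$. This has probability at least $5/9$. A further voter who listens to a large odd number of copies of this arrangement obtains $u_4$ with probability as close to 1 as we wish.

Now compose the gates and take a union bound. To obtain layers, insert voters who copy a single neighbor. ■

**Admissible inputs.** Fix $I\subseteq[m-1]$, a number $\theta\in(0,1/2)$, and a positive integer $N$. A facet is *heavy* in $x=(x_0,x_1,\dots,x_N)\in\mathcal L(A)^{N+1}$ if it contains more than $\theta N$ of $x_1,\dots,x_N$. We call $x$ *admissible* if

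- $x_0=\sigma^*$,
- every ranking occurs among $x_1,\dots,x_N$, and
- the heavy facets are exactly the $D_j$ with $j\notin I$.

**Lemma 3.** *There is a formula whose value is $\tau_I$ on every admissible input.*

Every admissible input contains $\tau_I$ somewhere. The difficulty is that a single formula must find it wherever it is, using only gates that follow majorities. We first handle two inputs at a time, and then apply the Baker–Pixley argument.

*Proof.* Let $x,x'$ be admissible, and define
$$R=\{(\Phi(x),\Phi(x')):\ \Phi\text{ is a formula with }\Phi(x)\ne\bot\text{ and }\Phi(x')\neq\bot\}.$$
This relation contains all pairs $(x_i,x_i')$, so both of its projections are onto $\mathcal L(A)$. It is closed under coordinatewise application of the gates, whenever both results are defined. We claim that $(\tau_I,\tau_I)\in R$. By Lemmas 4 and 5 in Appendix A, there are two cases.

*Case 1: For every $(\sigma,\rho)\notin R$ there are faces $F\not\ni\sigma$ and $F'\not\ni\rho$ such that each pair in $R$ has its first entry in $F$ or its second entry in $F'$.* Suppose that $(\tau_I,\tau_I)\notin R$, and take the corresponding faces. By (F3), each lies in a facet that omits $\tau_I$. Such a facet is not heavy, because $\tau_I\in D_j$ for all $j\notin I$. So at most $2\theta N<N$ indices $i\in[N]$ have $x_i\in F$ or $x_i'\in F'$. This contradicts the fact that all pairs $(x_i,x'_i)$ are in $R$.

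*Case 2: $R$ is the graph of an automorphism $\pi$ of the permutohedron.* Since $x_0=x_0'=\sigma^*$, the map $\pi$ fixes $\sigma^*$. Hence $\pi(\sigma^*s_j)=\sigma^*s_{\kappa(j)}$ for a permutation $\kappa$ of $[m-1]$.

The ranking $\sigma^*s_j$ is between $\sigma^*$ and $\rho$ exactly when $\rho$ inverts the $j$th and $(j+1)$st alternatives of $\sigma^*$. If this holds for all $j\in J$, then by transitivity $\rho$ inverts every pair that $\tau_J$ inverts. So $\tau_J$ is the unique such $\rho$ closest to $\sigma^*$. This description uses only distances, and therefore $\pi(\tau_J)=\tau_{\kappa(J)}$ for all $J$.

Moreover, $D_j$ is the set of rankings between $\sigma^*$ and $\tau_{[m-1]\setminus\{j\}}$, so $\pi(D_j)=D_{\kappa(j)}$. As $x_i'=\pi(x_i)$ for all $i$, the facet $D_j$ is heavy in $x$ if and only if $D_{\kappa(j)}$ is heavy in $x'$. Thus $\kappa(I)=I$ and $\pi(\tau_I)=\tau_I$. This proves the claim.

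We now show by induction that for every set $\mathcal X$ of admissible inputs, some formula has value $\tau_I$ throughout $\mathcal X$. The claim covers $|\mathcal X|\le2$. Otherwise choose three distinct members of $\mathcal X$, and let $\Phi_k$ be correct on all of $\mathcal X$ except possibly the $k$th of them. On each member of $\mathcal X$, at least two of $\Phi_1,\Phi_2,\Phi_3$ are correct, and hence so is $\mathrm{Maj}(\Phi_1,\Phi_2,\Phi_3)$. There are finitely many admissible inputs, so the lemma follows. ■

We can now state the main result.

**Theorem 2.** *For any noise model, let $I=\{j:p_j<1/2\}$. There are constants $T$ and $c>0$, and a diffuse sequence of connected networks, one for each large $n$, with the following property. For every assignment of symmetric PM-c local rules to the voters,*
$$\Pr\big[\sigma_v^t=\tau_I\text{ for all }v\in V\text{ and all }t\ge T\big]\ge1-e^{-cn}.$$
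*Consequently, if some $p_j<1/2$, then no final rule is accurate in the limit, whichever symmetric PM-c local rules are used.*

The gates commute with renaming the alternatives, so the networks do not depend on the ground truth. Unanimity matters for the last statement, since a final rule might otherwise learn the truth from a few dissenters. To obtain it, we feed the output of our circuits back into their inputs, with three different delays.

*Proof of Theorem 2.* Write $\tau=\tau_I$.

**One circuit.** All members of a facet other than $D_1,\dots,D_{m-1}$ misorder a common pair, so such a facet has probability below $1/2$. The facets of probability at least $1/2$ are therefore exactly the $D_j$ with $j\notin I$. Choose $\theta<1/2$ larger than the probabilities of all other facets.

Let $x_1,\dots,x_N$ be independent samples from $\nu$, with $N$ odd and large. By the law of large numbers, with probability at least $0.95$ their majority order is $\sigma^*$ and $(\sigma^*,x_1,\dots,x_N)$ is admissible. A voter who listens to $x_1,\dots,x_N$ can then supply $x_0$. Lemmas 2 and 3 thus give a circuit with $N$ inputs, of some depth $h$, that outputs $\tau$ with probability at least $0.9$ on independent samples from $\nu$. Also, if all its inputs hold $\tau$ in round $s$, then all of layer $\ell$ holds $\tau$ in round $s+\ell$. Put $L=h+1$.

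**The network.** Let $W$ be odd. Take a hub voter and $3W$ disjoint copies of the circuit, with $W$ copies of each *type* $k\in\{1,2,3\}$. The hub puts weight 1 on each output voter, and weight 0 on her other edges. Join the hub to each input voter of type $k$ by a separate path with $kL$ edges. Every voter on this path other than the hub listens only to her neighbor on the side of the hub.

To reach exactly $n$ voters, take $W$ as large as possible and add $O(1)$ voters who copy the hub. Then $W=\Theta(n)$. The hub has degree $\Theta(W)$ and normalized weights at most $1/(3W)$, and all other degrees are bounded. So the sequence is diffuse.

**The dynamics.** In a round $s\le kL$, each input voter of type $k$ holds the conversation from the $s$th edge of her path, counted from her end. These are independent samples from $\nu$. In a round $s>kL$, she holds the hub's ranking from round $s-kL$.

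By Hoeffding's inequality, the following event has probability at least $1-6Le^{-W/50}$: for every $k$ and every $s\le kL$, at least $4W/5$ circuits of type $k$ output $\tau$ in round $s+h$. Assume that it occurs.

We show by induction on $s\ge1$ that the hub holds $\tau$ in round $s+L$. Consider the outputs of type $k$ in round $s+h$.

- If $s\le kL$, at least $4W/5$ of them equal $\tau$.
- If $s>(k+1)L$, then by induction all inputs of type $k$ hold $\tau$ in round $s$. So all $W$ outputs equal $\tau$.

The remaining ranges $kL<s\le(k+1)L$ are disjoint for different $k$. Hence at least $8W/5$ of the $3W$ outputs equal $\tau$. This is a strict majority, so the hub holds $\tau$ in round $s+h+1=s+L$.

It follows that all paths hold $\tau$ after round $4L$, and that all voters hold $\tau$ from round $T=5L$ on.

**Impossibility.** If $I\ne\emptyset$, then $\tau\neq\sigma^*$. Consider the complete graph on $n$ voters with ground truth $\tau$. Give every edge weight 1, except that each voter gives one edge weight 2 if parity requires it. By Hoeffding's inequality, with probability tending to 1 every voter holds $\tau$ from round 1 on. On the profile consisting of $n$ copies of $\tau$, an accurate rule would have to return $\tau$ with probability tending to 1, and also $\sigma^*$ with probability tending to 1. This is impossible. ■

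In Mallows' model, the normalizing constant is $\prod_{i=1}^m\frac{1-\varphi^i}{1-\varphi}$, and the sum over $D_j$ is the product of the constants for $j$ and $m-j$ alternatives. Hence
$$p_j=\prod_{i=1}^j\frac{1-\varphi^i}{1-\varphi^{m-j+i}},$$
which is largest at $j=1$ and smallest at $j=\lfloor m/2\rfloor$. Theorems 1 and 2 specialize as follows.

**Corollary 1.** *Suppose that conversations follow Mallows' model, and that the local rules are among the five listed in Section 3. Every PM-c final rule is accurate in the limit if $p_{\lfloor m/2\rfloor}>1/2$, and no final rule is if $p_{\lfloor m/2\rfloor}<1/2$. If $\varphi+\dots+\varphi^{m-1}>1$, then there are networks on which all voters adopt the reverse of the ground truth with probability $1-e^{-\Omega(n)}$.*

For $m=3$, both thresholds equal $(\sqrt5-1)/2\approx0.618$. At $\varphi=0.61$ the truth is recovered on every diffuse sequence of networks. At $\varphi=0.62$ it can be unanimously reversed, although each conversation orders each pair correctly more than 61% of the time.

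## 7 Equal Weights

The networks of Theorem 2 use zero weights to make information flow in one direction. One might hope that reversal disappears when all influence is mutual and equal. It does not, even for the Kemeny rule, which is the maximum likelihood estimator for Mallows' model.

**Theorem 3.** *Suppose that all weights equal 1 and that every voter uses the Kemeny rule, with ties broken uniformly at random. For every $m\ge3$ and $\epsilon>0$ there are $\varphi_0<1$ and $T$ such that the following holds for Mallows' model with any fixed $\varphi\in(\varphi_0,1)$. There are arbitrarily large connected networks of bounded degree on which, with probability $1-e^{-\Omega(n)}$, at least $(1-\epsilon)n$ voters hold the reverse of $\sigma^*$ in all rounds $t\ge T$.*

The proof, given in Appendix B, replaces each node of the formula from Lemma 3 by a group of voters. The groups shrink toward the output, so feedback from later gates is too weak to change the outcome of any local election that matters.

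## 8 Discussion

**Competence.** In a single election with independent votes, it is enough that voters tend to order each pair correctly. Our results identify the stronger assumption that deliberation on an unknown network requires: a conversation must usually get each top set right. With two alternatives the two assumptions coincide, which is why the binary theory gives no sign of the threshold.

**Number of rounds.** The constant $T$ in Theorem 2 is independent of $n$, but our interpolation argument makes it very large, and the networks are carefully designed. We do not know the smallest number of rounds that permits reversal, or whether reversal occurs in natural random networks. In particular, our negative results say nothing about a single round.

**Remaining cases.** We have not settled the boundary case $\min_jp_j=1/2$. For equal weights, Theorems 1 and 3 show that both regimes occur, but they do not locate a threshold. It would also be interesting to know whether local rules that are not PM-c, such as Borda count, can tolerate more noise.

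## A Proof of Lemmas

For a relation $R\subseteq\mathcal L(A)^2$ and a set $S$ of rankings, let $R(S)=\{\rho:(\sigma,\rho)\in R\text{ for some }\sigma\in S\}$. Define $R^{-1}(S)$ symmetrically, and abbreviate $R(\{\sigma\})$ to $R(\sigma)$. Call $S$ *small* if it consists of one ranking or of two adjacent rankings.

**Lemma 4.** *Suppose that both projections of $R$ are onto, and that $R$ is closed under coordinatewise application of* Maj *and* Cyc *whenever both results are defined. Then $R(S)$ and $R^{-1}(S)$ are faces for every small set $S$.*

*Proof.* By symmetry, it suffices to treat the nonempty set $Y=R(S)$. The main observation is the following.

$(*)$ *If $u_2,u_3\in Y$ and $u_1,u_4$ are arbitrary rankings, then $\mathrm{Maj}(u_1,u_2,u_3)$ and $\mathrm{Cyc}(u_1,u_2,u_3,u_4)$ lie in $Y$ whenever they are defined.*

To see this, choose pairs $(\sigma_k,u_k)\in R$ for $k=1,\dots,4$, with $\sigma_2,\sigma_3\in S$. Since $\sigma_2$ and $\sigma_3$ are equal or adjacent, both gates are defined on the first coordinates and take values in $S$. Closure of $R$ gives $(*)$.

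If $u_1$ is between $u_2$ and $u_3$, then $\mathrm{Maj}(u_1,u_2,u_3)=u_1$. So $Y$ contains every ranking between two of its members. In particular, $Y$ is connected.

Next suppose that $\rho,\rho s_i,\rho s_j\in Y$ with $i<j$. We claim that $\rho s_is_j$ and $\rho s_js_i$ lie in $Y$. If $j>i+1$, they coincide and are between $\rho s_i$ and $\rho s_j$. If $j=i+1$, display only positions $i,i+1,i+2$, and name the alternatives so that $\rho=cba$. Then $\rho s_i=bca$ and $\rho s_j=cab$. By $(*)$, the set $Y$ contains
$$\mathrm{Cyc}(abc,bca,cab,bac)=bac=\rho s_is_j.$$
It also contains $\rho s_js_i=acb$, which is between $bac$ and $cab$.

By the claim, the set $J(\rho)=\{j:\rho s_j\in Y\}$ is the same for adjacent members of $Y$. By connectivity, it equals a single set $J$ throughout $Y$. So $Y$ is closed under the swaps in $J$ and is connected by them, which means that $Y=F(\rho,J)$ for any $\rho\in Y$. ■

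**Lemma 5.** *Suppose that $R(S)$ and $R^{-1}(S)$ are faces for every small set $S$. Then $R$ is the graph of an automorphism of the permutohedron, or else for every $(\sigma,\rho)\notin R$ there are faces $F\not\ni\sigma$ and $F'\not\ni\rho$ with*
$$R\subseteq(F\times\mathcal L(A))\cup(\mathcal L(A)\times F').$$

*Proof.* If all the sets $R(\sigma)$ and $R^{-1}(\rho)$ are singletons, then $R$ is a bijection. It maps each adjacent pair to a face with two elements, which is an adjacent pair. So it is an automorphism.

Otherwise, by symmetry, we may assume that some face $R^{-1}(\rho)$ has more than one element, and hence contains an adjacent pair. Call an adjacent pair $\{\sigma,\sigma'\}$ *loose* if $R(\sigma)\cap R(\sigma')\ne\emptyset$. We have just found a loose pair.

*Step 1: All adjacent pairs are loose.* Let $\alpha\in R(\sigma)\cap R(\sigma s_i)$, let $|i-j|=1$, and suppose that $\{\sigma,\sigma s_j\}$ is not loose. The face $R(\{\sigma,\sigma s_j\})$ strictly contains the face $R(\sigma)$. By (F1), $\alpha$ has a neighbor $\alpha'\in R(\sigma s_j)$.

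The face $R^{-1}(\{\alpha,\alpha'\})$ contains $\sigma$, $\sigma s_i$ and $\sigma s_j$, so it contains the six-element face $H=F(\sigma,\{i,j\})$. One of $R^{-1}(\alpha)$ and $R^{-1}(\alpha')$ therefore meets $H$ in at least three elements. A face properly contained in $H$ has at most two elements, so by (F2) this intersection is all of $H$. But then $\{\sigma,\sigma s_j\}$ is loose, a contradiction.

Thus, if one adjacent pair containing $\sigma$ is loose, all of them are. The permutohedron is connected, so every adjacent pair is loose.

*Step 2: If $\sigma,\sigma'$ are adjacent, then $R(\sigma)$ and $R(\sigma')$ are nested.* By Step 1, we can write them as $F(\alpha,J)$ and $F(\alpha,J')$ with a common $\alpha$. Their union is a face, so by (F1) it equals $F(\alpha,J\cup J')$. If there were $i\in J\setminus J'$ and $j\in J'\setminus J$, the union would contain $\alpha s_is_j$. This ranking differs from $\alpha$ in both its top $i$ set and its top $j$ set, so it lies in neither face. Hence $J$ and $J'$ are nested.

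*Step 3: Some ranking $\alpha$ belongs to every $R(\sigma)$.* Choose $\sigma_0$ with $|R(\sigma_0)|$ minimum, and let $\alpha\in R(\sigma_0)$. By Step 2, $R(\sigma_0)\subseteq R(\sigma_0s_j)$ for all $j$. The face $R^{-1}(\alpha)$ thus contains $\sigma_0$ and all of its neighbors, so it equals $\mathcal L(A)$.

*Step 4: The two faces.* Let $(\sigma,\rho)\notin R$, and write $R(\sigma)=F(\alpha,J)$ with $\alpha$ as in Step 3. There is $j\notin J$ with $\mathrm{top}_j(\rho)\ne\mathrm{top}_j(\alpha)$. Put
$$F=R^{-1}(\alpha s_j),\qquad F'=\{\zeta:\mathrm{top}_j(\zeta)=\mathrm{top}_j(\alpha)\}.$$
Then $\sigma\notin F$ and $\rho\notin F'$. Suppose that $(\xi,\zeta)\in R$ and $\zeta\notin F'$. The face $R(\xi)$ contains both $\alpha$ and $\zeta$, so it equals $F(\alpha,J')$ for some $J'$ containing $j$. Hence $\alpha s_j\in R(\xi)$, that is, $\xi\in F$. ■

## B The Kemeny Rule Fails With Equal Weights

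*Proof of Theorem 3.* We may assume that $\epsilon<1$. Let $\delta=\epsilon/4$, $I=[m-1]$ and $\theta=2/5$. Under the uniform distribution, every facet has probability at most $1/3$. Choose $N$ so that $\sigma^*$, followed by $N$ independent uniform rankings, is admissible with probability at least $1-\delta/4$. Let $\Phi$ be the formula of Lemma 3. Replacing it by $\mathrm{Maj}(\Phi,\Phi,x_0)$, we may assume that $x_0$ occurs in it.

**From the formula to a tree.** Represent each Maj gate by a node with three children. Represent each Cyc gate by a node with five children $(g,g,u_2,u_4,u_4)$, where each $g$ is a node with seven children $(u_1,u_1,u_1,u_2,u_2,u_3,u_3)$. Repeated arguments get separate copies of their subtrees. Insert nodes with one child until all leaves have the same depth $h$.

For an integer $K\ge2$, replace each node of depth $\ell$ by a group of $(\ell+1)K$ voters, and join the groups of adjacent nodes completely. Attach $K$ pendant voters to each member of the root group. These $K^2$ voters form the *audience*. We will later give each voter of an internal node at most one more neighbor. Thus her neighbors outside her child groups are fewer than the members of one child group.

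We claim that if the leaf groups unanimously hold the entries of an admissible input in round $s$, then the audience holds $\tau_I$ in round $s+h+1$. We check, from the leaves up, that each gate of depth $\ell$ with a defined value unanimously holds this value in round $s+h-\ell$.

When an odd number of child groups are each unanimous, every pairwise margin among them is at least the size of one group, and the other neighbors cannot change its sign. The same is true when two of three child groups unanimously hold the same ranking. This handles Maj gates and nodes with one child. It also handles case 1 of Cyc, because the multiplicities $(3,2,2)$ give the same pairwise majorities as $(1,1,1)$.

In case 2 of Cyc, consider a voter of a node $g$, and measure margins in units of one child group. Her children favor $a$ over $b$ by 3, $b$ over $c$ by 3, and $c$ over $a$ by 1. On all other pairs they agree with $u_1$ by 7. After her other neighbors are added, all signs are unchanged, and the margin of $c$ over $a$ is still strictly the smallest. The Kemeny rule minimizes the total margin of the majorities that it overrules. Every ranking overrules at least one, and $u_1$ is the only ranking that overrules just the smallest. So $g=u_1$. The majority order of $(abc,abc,bca,bac,bac)$ is $bac=u_4$, which proves the claim.

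**Random inputs.** Let $U_i$ be the union of the leaf groups labeled $x_i$. For each $i\in[N]$, add sets $P_i$ and $Q_i$ of $\Theta(K)$ new voters such that

- $|P_i|$ is odd and exceeds $hK+1$, and
- $|Q_i|>|U_i|$, and $|Q_i|+|U_i|$ is odd.

Join $P_i$ completely to $Q_i\cup U_i$. Then attach a pendant voter to every voter outside $U_0$ whose degree is even. No member of $P_i$ or $Q_i$ needs one. We call the result a *unit*.

Suppose that the first-round profiles of $P_i$ and of $Q_i\cup U_i$ have unique Kemeny rankings, $y_i$ and $z_i$ respectively. In round 2, all of $Q_i$ holds $y_i$ and all of $P_i$ holds $z_i$. By the size conditions, from then on $P_i$ copies $Q_i$, while $Q_i$ and $U_i$ copy $P_i$. So in rounds $s\ge3$, the set $U_i$ holds $y_i$ if $s$ is even and $z_i$ if $s$ is odd. Call the unit *good* if these Kemeny rankings are unique for all $i$, and both $(\sigma^*,y_1,\dots,y_N)$ and $(\sigma^*,z_1,\dots,z_N)$ are admissible.

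Consider first $\varphi=1$, where conversations are uniform. No edge has both ends in $\bigcup_{i\in[N]}P_i$, so by neutrality the first-round rankings of these voters are independent and uniform. The same holds for $\bigcup_{i\in[N]}(Q_i\cup U_i)$. For such a profile, the difference between the Kemeny scores of two given rankings is a sum of $\Theta(K)$ independent, identically distributed, nonconstant terms. By the central limit theorem, it vanishes with probability $o(1)$ as $K\to\infty$. If ties are broken at random, the $y_i$ are independent and uniform, and so are the $z_i$. The unit is therefore good with probability at least $1-\delta/2-o(1)$.

The unit has only $O(K)$ voters outside the audience. Fix $K$ so large that the unit is good with probability greater than $1-\delta$, and that the audience forms at least a $1-\delta$ fraction of it, even after $|U_0|$ more voters are added. The probability of being good is continuous in $\varphi$, so it exceeds $1-\delta$ on some interval $(\varphi_0,1)$. Fix $\varphi$ in this interval. Goodness depends only on the edges incident on the sets $P_i$, $Q_i$ and $U_i$ with $i\ge1$, and we add no more such edges.

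**The input $x_0$.** Form a *block* by taking $r$ units and joining all of their $U_0$ voters into one clique. Attach a pendant voter to each clique member of even degree. Fix $r$ so large that the following two statements hold.

- Each clique member has more than $hK+3$ neighbors in the clique.
- With probability at least $1-\delta$, for each clique member and each pair of alternatives, the conversations on her edges in the block favor the true order by a margin of at least 3.

The second follows from Hoeffding's inequality and a union bound. Finally, take any number of blocks, at least three, and connect them by a cycle through one clique member of each. The network is connected, and its degrees are odd and bounded. In a block where the second event occurs, the whole clique holds $\sigma^*$ in round 1. It keeps $\sigma^*$ forever, because each member has at most $hK+3$ neighbors outside it.

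**Conclusion.** In such a block, the leaf groups of every good unit hold an admissible input in every round $s\ge3$. By the claim, the audience of that unit holds $\tau_I$, the reverse of $\sigma^*$, in all rounds $t\ge T=h+4$. The fraction of a block that belongs to these audiences has expectation at least $1-3\delta$. It is determined by randomness inside the block, so these fractions are independent across blocks. Since $\epsilon=4\delta$, Hoeffding's inequality completes the proof. ■
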